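\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\SLIM}{\mathsf{SLIM}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Bad}{\mathrm{Bad}}
\newcommand{\Near}{\mathrm{Near}}

\title{Efficient Disjunction, Conjunction and Forgetting:\\ A Conditional Limit on Extensions of Switch-Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider any representation language that contains lists of models and cardinality constraints and supports bounded conjunction, bounded disjunction, forgetting and validity checking in polynomial time. Assume that 3-SAT in $m$ variables needs circuits of size $2^{m^{\Omega(1)}}$. It is shown that if a function and its negation both have size at most $s$ in this language, then the function has OBDDs of size quasi-polynomial in $s$ for \emph{every} variable order. The language need not consist of circuits or diagrams, and it need not support negation or any renaming of variables. Conversely, the functions with small OBDDs for every order form a language that extends switch-lists and has all the above properties. So the limit is exact up to a quasi-polynomial.
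\end{abstract}

\section{Introduction}

A switch-list~\cite{CepekH17} describes a Boolean function by the places where its value changes along a lexicographically sorted truth table. Measured by the knowledge compilation map of Darwiche and Marquis~\cite{DarwicheM02}, this language is unusually tractable: it supports all queries of the map, and it supports both negation and forgetting~\cite{CepekC20}. However, Mengel~\cite{Mengel22} proved that a single disjunction or conjunction can make it grow exponentially.

It is natural to ask whether this defect can be repaired, and how much a repaired language could represent. The question is not specific to switch-lists. Algorithms that build representations bottom-up and eliminate variables on the way need bounded conjunction, bounded disjunction and forgetting. To recognize that they have reached a fixed point, they need an equivalence test, and thus at least a test for validity. Any three of these four properties are found in a classical language~\cite{DarwicheM02}. DNF lacks only validity, OBDDs with a fixed order lack only forgetting, prime implicates lack only conjunction, and lists of models lack only disjunction.

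This paper determines what can be represented, together with its negation, when all four properties are required. The answer holds up to a quasi-polynomial and under a hardness assumption for 3-SAT. It applies to every language that contains two simple kinds of functions: lists of models, which are a special case of switch-lists, and cardinality constraints. In such a language, $f$ and $\neg f$ can both be small only if $f$ has small OBDDs for every variable order (Theorem~\ref{thm:main}). In the other direction, functions with small OBDDs for every order form a language that contains switch-lists and supports all queries and transformations of the map except unbounded conjunction and disjunction. A second result needs no representation of the negation. If equivalence can be tested, then under the same assumptions the graph of a map can be small only if the map takes few values (Theorem~\ref{thm:cover}).

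The main difficulty is that the map has no operation for copying or renaming variables. A language may contain a single function of large OBDD size, on one fixed set of variables, and nothing is known about its structure. So one cannot even write down a comparison of $f(x,z)$ and $f(x',z)$ for two tuples of variables $x,x'$. The proof instead rests on an unconditional dichotomy for Boolean functions (Proposition~\ref{prop:dichotomy}). If $f$ has a bad variable order, then either $f$ has large VC-dimension across some partition of its variables, or the difference of two subfunctions of $f$ is a relation that needs many different witnesses. In both cases, an expression of doubly logarithmic depth decides satisfiability.

Earlier limits are of two kinds. Results in the style of Selman and Kautz~\cite{SelmanK96} hold for all languages. They say that some CNF formulas cannot be compiled, but not which functions can. Results such as~\cite{Mengel22} concern particular languages. Recently, Kahdian et al.~\cite{Zoo} excluded bounded disjunction for every language whose succinctness lies between OBDD and structured DNNF, or between OBDD and d-DNNF. On the positive side, Capelli and Mengel~\cite{CapelliM19} eliminate blocks of quantifiers at a cost exponential in the width of the representation. Functions with small OBDDs for all orders are not new either. Wegener~\cite[Section~5.3]{Wegener00} calls them \emph{nice}, and de Colnet, Szeider and Zhang~\cite{ColnetSZ24}, whose term \emph{slim} is adopted here, use them as constraints in parameterized compilation.

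\section{Preliminaries}

Logarithms are to base $2$. For an assignment $z$, its restriction to a set $S$ of variables is $z_S$, and its number of ones is $|z|$.

Let $f$ be a Boolean function on a set $V$ of variables. Every partition $(X,Z)$ of $V$ gives a \emph{matrix} of $f$ with rows $x\in\{0,1\}^X$, columns $z\in\{0,1\}^Z$ and entries $f(x,z)$. The entries in row $x$ form the \emph{subfunction} $f|_x$. Three notions are used.
\begin{itemize}
\item The \emph{width} $w(f)$ is the maximum, over all $X\subseteq V$, of the number of different subfunctions $f|_x$ with $x\in\{0,1\}^X$.
\item Columns $z_1,\ldots,z_m$ of a matrix are \emph{shattered} if $(f(x,z_1),\ldots,f(x,z_m))$ takes all $2^m$ values as $x$ ranges over the rows.
\item A \emph{cover} of a matrix is a set of columns such that every nonzero row has a $1$ in one of them. The \emph{cover number} is the least size of a cover.
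\end{itemize}
For a given variable order, the minimal complete OBDD of $f$ has on each level one node per subfunction obtained by fixing the preceding variables~\cite{Wegener00}. So $w(f)$ is its width for the \emph{worst} order. If $f$ has $n$ variables, this OBDD can be built level by level with $O(n\,w(f)^2)$ tests of the form $f|_a=f|_{a'}$: keep one assignment per node, extend it in both ways, and merge duplicates.

As in~\cite{FargierMN13,Zoo}, a \emph{language} is any set of strings each of which represents a Boolean function. The \emph{size} of a representation is its length, and every representation is taken to list its variables. A language \emph{satisfies} an operation if there is a polynomial-time algorithm for it on valid representations. The relevant transformations are bounded conjunction $f\land g$, bounded disjunction $f\lor g$, negation $\neg f$, and forgetting $\exists Y f$ of an arbitrary set $Y$ of variables. The relevant queries are consistency, validity, equivalence, sentential entailment and model counting. See~\cite{DarwicheM02} for the rest of the map.

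A \emph{model list} gives a function by listing its variables and all its models. A \emph{cardinality constraint} says that at least a given number of given literals, on distinct variables, are true. Single literals are cardinality constraints, and so are the comparisons $|y|\le|c|$ and $|y|<|c|$ for disjoint tuples $y,c$. A \emph{switch-list} of $f$ consists of a variable order, the value $f(0,\ldots,0)$, and the assignments at which $f$ differs from its value at the lexicographic predecessor. A list of $k$ models can be turned in polynomial time into a switch-list with at most $2k$ switches.

Call a language \emph{closed} if model lists and cardinality constraints can be translated into it in polynomial time and it satisfies bounded conjunction, bounded disjunction and forgetting.

A 3-CNF in $m$ variables is encoded by $8m^3$ bits, one for each triple of literals. The lower bounds use the following weak, non-uniform variant of the exponential time hypothesis~\cite{ImpagliazzoP01}.
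\begin{quote}
(H) There is $\gamma>0$ such that, for all sufficiently large $m$, every Boolean circuit deciding satisfiability of 3-CNFs in $m$ variables has size at least $2^{m^\gamma}$.
\end{quote}

Finally, two classical results are needed. By the \emph{Sauer--Shelah lemma}~\cite{Sauer72,Shelah72}, for every $T\subseteq\{0,1\}^N$ with $|T|>(N+1)^d$ there are $d$ coordinates on which the elements of $T$ take all $2^d$ values. For the \emph{isolation lemma}~\cite{MulmuleyVV87}, let $R\subseteq\{0,1\}^Z$ be nonempty with $|Z|\le n$, and give the variables independent uniform weights from $\{1,\ldots,2n\}$. The weight of an assignment is the total weight of its true variables. The lemma says that, with probability at least $1/2$, exactly one element of $R$ has minimum weight.

\section{The Proof}

\subsection{Repairing switch-lists}

The positive direction is short. Its key point is that the width for the worst order, unlike the width for a fixed order, cannot grow under forgetting.

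\begin{observation}\label{obs:closure}
Negation, conditioning and forgetting do not increase the width. Both $f\land g$ and $f\lor g$ have width at most $w(f)w(g)$.
\end{observation}
\begin{proof}
If $x$ assigns no variable of $Y$, then $(\exists Yf)|_x=\exists Y(f|_x)$, so this subfunction is determined by $f|_x$. The same argument applies to negation and conditioning. A subfunction of $f\land g$ or $f\lor g$ is determined by the corresponding subfunctions of $f$ and $g$.
\end{proof}

\begin{observation}\label{obs:switch}
If $f$ has $n$ variables and a switch-list with $k\ge1$ switches, then $w(f)\le k(n+1)$.
\end{observation}
\begin{proof}
The value of $f$ is determined by comparing the input lexicographically with the switches $c_1,\ldots,c_k$. Fix a set $X$ of variables, sorted by decreasing significance, and let $x\in\{0,1\}^X$. After fixing $x$, the comparison with $c_i$ is a function that depends only on the first position, if any, in which $x$ and $(c_i)_X$ differ. Choose $j$ such that the common prefix of $x$ and $(c_j)_X$ is longest, and let $\ell$ be its length. The pair $(j,\ell)$ determines the first $\min\{\ell+1,|X|\}$ bits of $x$. Hence it determines all these first differences, and thus $f|_x$.
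\end{proof}

Define the language $\SLIM$ as follows. A representation of $f$ consists of its minimal complete OBDD for the order of increasing variable indices, together with a number $w\ge w(f)$ written in unary. Like determinism in d-DNNF, the bound on $w(f)$ is a semantic condition that algorithms maintain and do not test.

\begin{proposition}\label{prop:slim}
$\SLIM$ is closed, and switch-lists can be translated into it in polynomial time. It satisfies all queries of the knowledge compilation map and all its transformations except unbounded conjunction and disjunction.
\end{proposition}
\begin{proof}
OBDDs with a common order satisfy all queries, conditioning, negation, bounded conjunction and bounded disjunction~\cite{DarwicheM02}. They can be completed and minimized in polynomial time, and Observation~\ref{obs:closure} provides the new unary bound. To forget a set $Y$, treat its variables one at a time by replacing $f$ with $f|_{y=0}\lor f|_{y=1}$ and minimizing. By Observation~\ref{obs:closure}, every intermediate function has width at most $w$, so the total time is polynomial.

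Switch-lists satisfy conditioning and equivalence~\cite{CepekC20}. By Observation~\ref{obs:switch}, the level-by-level construction therefore translates them, and hence model lists, in polynomial time. A cardinality constraint on $n$ variables has width at most $n+1$, and its OBDD is obtained by counting true literals.

Finally, the equality function $\bigwedge_{i=1}^n(x_i\leftrightarrow z_i)$ has width at least $2^n$. Together with its negation, it rules out unbounded conjunction and disjunction.
\end{proof}

\subsection{Functions of large width}

Call a set $A$ of variables \emph{free} for $f$ if all $2^{|A|}$ assignments to $A$ give different subfunctions.

\begin{observation}\label{obs:free}
If $f$ has $n$ variables and $w(f)>(n+1)^d$, then $f$ has a free set of size $d$.
\end{observation}
\begin{proof}
Choose $X$ attaining $w(f)$. Let $T\subseteq\{0,1\}^X$ contain, for each subfunction, the lexicographically first assignment that gives it. By the Sauer--Shelah lemma, $T$ takes all values on some $A\subseteq X$ of size $d$. Suppose that $f|_a=f|_{a'}$ for $a,a'\in\{0,1\}^A$, where $a'$ is lexicographically smaller than $a$. Take $x\in T$ with $x_A=a$ and replace $a$ by $a'$ in it. The result is smaller than $x$ and gives the same subfunction, contradicting the choice of $T$.
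\end{proof}

The next proposition is the combinatorial core of the paper. Its proof builds a cube whose directions are invisible to previously chosen tests, as in Shelah's proof of the Hales--Jewett theorem~\cite{Shelah88}. To keep the number of variables polynomial, the directions are chosen at random from clusters, which are obtained by a sampling argument due to Dudley~\cite{Dudley78}.

\begin{proposition}\label{prop:dichotomy}
Let $f$ have $n$ variables and let $m\ge\max\{4,\log(n+1)\}$ be an integer. If $w(f)>2^{m^{11}}$, then at least one of the following holds.
\begin{itemize}
\item[(a)] Some matrix of $f$ has $m$ shattered columns.
\item[(b)] There are assignments $a,a'$ to the same set of variables such that some matrix of $f|_a\oplus f|_{a'}$ has cover number greater than $(n+1)^{m+1}$.
\end{itemize}
\end{proposition}
\begin{proof}
Suppose that both statements fail. Since (a) fails, the Sauer--Shelah lemma shows that on any $q$ columns of any matrix of $f$, the rows take at most $(q+1)^m$ different values. Set
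\[
h:=(n+1)^{m+1},\quad k:=m^4,\quad t:=m^6,\quad \varepsilon:=\frac1{k^22^kh},\quad q:=\frac{2t}{\varepsilon}.
\]
From $\log h\le2m^2$ and $m\ge4$ one gets $\log(kh+1)\le3m^2$ and $\log(q+1)\le2m^4$. Consequently,
\begin{equation}\label{eq:parameters}
(kh+1)^m<2^k\qquad\text{and}\qquad k(q+1)^m<2^{t-1}.
\end{equation}
Since $(n+1)^{kt}\le2^{m^{11}}$, Observation~\ref{obs:free} gives a free set $A$ of size $kt$. Split it into blocks $B_1,\ldots,B_k$ of size $t$. Let $Z$ be the set of the remaining variables, and fix some $z_0\in\{0,1\}^Z$.

Let $a\ne a'$ be assignments to a block $B_i$. As $A$ is free, every row of the matrix of $f|_a\oplus f|_{a'}$ for the partition $(A\setminus B_i,Z)$ is nonzero. Since (b) fails, one can fix a set $H(a,a')\subseteq\{0,1\}^Z$ of size at most $h$ with the following property:
\begin{equation}\label{eq:witness}
\text{for all }x\in\{0,1\}^{A\setminus B_i}\text{, some }z\in H(a,a')\text{ has }f(a,x,z)\ne f(a',x,z).
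\end{equation}
Put $H(a,a):=\emptyset$.

\emph{Choosing a cube.} For $i=1,\ldots,k$ in turn, two random assignments $a_i^0,a_i^1$ to $B_i$ are chosen, and $H_i:=H(a_i^0,a_i^1)$. Suppose that the first $i-1$ pairs have been chosen. Let $K_i:=\{z_0\}\cup H_1\cup\cdots\cup H_{i-1}$, so $|K_i|\le kh$. Define a distribution $\mu_i$ on the assignments to all variables outside $B_i$ by the following independent choices:
\begin{itemize}
\item for $j<i$, assign $a_j^{e_j}$ to $B_j$, where $e_j$ is a uniform bit;
\item for $j>i$, assign $B_j$ uniformly;
\item assign a uniform element of $K_i$ to $Z$.
\end{itemize}
For $a,a'\in\{0,1\}^{B_i}$, let $d_i(a,a')$ be the probability under $\mu_i$ that $f|_a$ and $f|_{a'}$ differ.

Draw $q$ independent samples from $\mu_i$. The probability that some pair $a,a'$ with $d_i(a,a')>\varepsilon$ gives subfunctions that agree on all samples is at most $4^t(1-\varepsilon)^q\le4^t\exp(-2t)<1$. Fix a sequence of samples for which this does not happen, and group the assignments to $B_i$ by the values of their subfunctions on it. This gives at most $(q+1)^m$ clusters, and $d_i\le\varepsilon$ within each cluster.

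Now choose $a_i^0$ uniformly in $\{0,1\}^{B_i}$, and choose $a_i^1$ uniformly in the cluster of $a_i^0$. Whatever the earlier pairs are, each of $a_i^0$ and $a_i^1$ is uniformly distributed, and $d_i(a_i^0,a_i^1)\le\varepsilon$. Moreover, the probability of $a_i^0=a_i^1$ is the number of clusters divided by $2^t$. By~(\ref{eq:parameters}), the probability that $a_i^0=a_i^1$ for some $i$ is less than $1/2$.

\emph{Earlier witnesses do not see later blocks.} For $e\in\{0,1\}^k$, let $x^e$ be the assignment $(a_1^{e_1},\ldots,a_k^{e_k})$ to $A$. A \emph{conflict at $i$} consists of some $z\in K_i$ and an unordered pair $e,e'$ differing exactly in position $i$ such that $f(x^e,z)\ne f(x^{e'},z)$.

Condition on the first $i$ pairs and fix the bits $e_{i+1},\ldots,e_k$. Each $a_j^{e_j}$ with $j>i$ is uniform given all pairs before it, so these assignments are jointly uniform, as in $\mu_i$. Summing over $e_1,\ldots,e_{i-1}$ and $z$, the expected number of conflicts at $i$ with the fixed later bits is thus
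\[
2^{i-1}\,|K_i|\,d_i(a_i^0,a_i^1)\le2^{i-1}kh\varepsilon.
\]
Summing over the $2^{k-i}$ choices of the later bits and then over $i$, the expected total number of conflicts is at most $k^22^{k-1}h\varepsilon=1/2$. So there is an outcome without conflicts in which $a_i^0\ne a_i^1$ for all $i$. Fix such an outcome.

\emph{Counting rows.} Let $e\ne e'$, and let $j$ be the first position in which they differ. Let $e''$ arise from $e$ by flipping position $j$. By~(\ref{eq:witness}), some $z\in H_j$ has $f(x^e,z)\ne f(x^{e''},z)$. One gets from $e''$ to $e'$ by flipping positions $i>j$ one at a time. For each of them $z\in K_i$, so no flip changes the value in column $z$. Hence $f(x^e,z)\ne f(x^{e'},z)$.

The rows $x^e$ therefore take $2^k$ different values on the at most $kh$ columns in $H_1\cup\cdots\cup H_k$. Since (a) fails, $2^k\le(kh+1)^m$, which contradicts~(\ref{eq:parameters}).
\end{proof}

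\subsection{Deciding satisfiability}

Throughout this subsection, $s\ge4$ bounds the size of the given representations, and $m=2^r\le s$ with $r\ge1$. The positions of a vector $\sigma\in\{0,1\}^m$ are indexed by the strings $u\in\{0,1\}^r$.

An \emph{expression over} some given functions is a tree whose inner nodes are binary conjunctions, binary disjunctions and operations $\exists Y$. Its leaves are model lists, cardinality constraints and the given functions, the latter always on their original variables. It is \emph{shallow} if its depth is $O(\log\log s)$ and its model lists and cardinality constraints have size $s^{O(1)}$. The hidden constants are absolute in all constructions below. Long conjunctions and disjunctions are always arranged as balanced trees.

An \emph{$m$-encoding} is a pair of functions $D(p,z)$ and $\Val(p,u,b)$, where $p$ and $z$ are tuples of variables, $u\in\{0,1\}^r$ and $b\in\{0,1\}$, with two properties.
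\begin{itemize}
\item[(E1)] For every $p$ such that $D(p,\cdot)$ has a model, there is $\sigma\in\{0,1\}^m$ with $\Val(p,u,\sigma_u)=1$ for all $u$.
\item[(E2)] For every $\sigma\in\{0,1\}^m$, there is $p$ such that $D(p,\cdot)$ has a model and $\Val(p,u,b)=1$ holds exactly when $b=\sigma_u$.
\end{itemize}
So every vector has an exact code $p$, while other codes may be ambiguous. The encoding is called \emph{shallow} if $D$ and $\Val$ are given by shallow expressions in which $u,b$ occur only in model lists and cardinality constraints. The names of these variables can then be chosen freely.

\begin{observation}\label{obs:sat}
For every closed language $L$ there is a constant $\kappa$ with the following property. Let $(D,\Val)$ be a shallow $m$-encoding over functions of size at most $s$ in $L$. Suppose that
\begin{itemize}
\item[(i)] $L$ satisfies validity, and $\neg D$ also has a shallow expression over functions of size at most $s$ in $L$; or
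\item[(ii)] $L$ satisfies equivalence, sentential entailment or model counting.
\end{itemize}
Then satisfiability of 3-CNFs in $m$ variables has a circuit of size at most $2^{(\log s)^\kappa}$.
\end{observation}
\begin{proof}
Given a 3-CNF $\varphi$, let $T_\varphi(u^1,b^1,u^2,b^2,u^3,b^3)$ be the model list that contains, for each clause, the indices of its three variables and the values that falsify its literals. Define
\[
\Bad_\varphi(p):=\exists u^1b^1u^2b^2u^3b^3\,\Big(T_\varphi\land\bigwedge_{j=1}^3\Val(p,u^j,b^j)\Big).
\]
If $\varphi$ is unsatisfiable and $D(p,z)=1$, then the vector from (E1) falsifies a clause, so $\Bad_\varphi(p)=1$. If $\sigma$ satisfies $\varphi$, then its code $p$ from (E2) has $\Bad_\varphi(p)=0$. Hence $\varphi$ is unsatisfiable if and only if $D$ entails $\Bad_\varphi$. In case (i), this is decided by testing $\neg D\lor\Bad_\varphi$ for validity. In case (ii), it is decided directly, or by comparing $D$ with $D\land\Bad_\varphi$ through an equivalence test or through their numbers of models.

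All these expressions are shallow. Let $S=s^{O(1)}$ bound the time for producing a leaf in $L$ and the length of every list of forgotten variables. There is a constant $c\ge2$ such that one operation on arguments of size at most $N\ge2$ takes time at most $N^c$. By induction, a node of height $\delta$ is computed from its children in time at most $S^{c^\delta}$, which also bounds its size. As the depth is $O(\log\log s)$, the whole procedure takes time $2^{(\log s)^{O(1)}}$. Only $T_\varphi$ depends on the input. Hard-wiring the rest and using the standard simulation of Turing machines by circuits proves the claim.
\end{proof}

It remains to get an encoding from each case of Proposition~\ref{prop:dichotomy}. The first case is a variant of the familiar observation that forgetting the address bits of a multiplexer produces a DNF.

\begin{observation}\label{obs:shattered}
If a matrix of $f$ has $m$ shattered columns, then there is a shallow $m$-encoding over $f$ and $\neg f$ in which $D$ is constantly true.
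\end{observation}
\begin{proof}
Call the shattered columns $z^u$ for $u\in\{0,1\}^r$, and let $T(u,z)$ be the model list of the pairs $(u,z^u)$. Take the row $x$ as the code and set
\[
\Val(x,u,b):=\exists z\,\Big(T(u,z)\land\big((b\land f(x,z))\lor(\neg b\land\neg f(x,z))\big)\Big).
\]
This holds exactly when $b=f(x,z^u)$. So (E1) is immediate, and (E2) holds because the columns are shattered.
\end{proof}

In the second case, the encoded vector is part of a unique witness. Reading its bits by a disjunction over all $m$ positions would take depth $\log m$, which is too much here. Instead, a position is singled out by $\log m$ projections.

\begin{proposition}\label{prop:cover}
Let $g$ have at most $n\le s$ variables. If a matrix of $g$ has cover number greater than $(n+1)^{m+1}$, then there is a shallow $m$-encoding $(D,\Val)$ over $g$. Moreover, $\neg D$ has a shallow expression over $\neg g$.
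\end{proposition}
\begin{proof}
Let $(X,Z)$ be the partition defining the matrix. For weights $\alpha:Z\to\{1,\ldots,2n\}$, let $U_\alpha$ be the set of columns that are the unique minimum-weight model of $g|_x$ for some row $x$. Choose $n+1$ weight functions independently at random. By the isolation lemma, a fixed nonzero row has no unique minimum under any of them with probability at most $2^{-n-1}$. There are at most $2^n$ rows, so for some choice the union of the $n+1$ sets $U_\alpha$ is a cover. Hence there is $\alpha$ with $|U_\alpha|>(n+1)^m$. By the Sauer--Shelah lemma, $U_\alpha$ takes all values on a set $Y\subseteq Z$ of $m$ variables. Write $Y=\{y_u\mid u\in\{0,1\}^r\}$ and $y=z_Y$.

Let $\ell=O(\log s)$ be the number of binary digits of $2n$. For $0\le i<\ell$, let $S_i$ contain the variables of $Z$ whose weight has a $1$ in the digit of value $2^i$. The weight of $z$ is then $\sum_{i<\ell}2^i|z_{S_i}|$. Put $S_\ell:=Y$. Take tuples $c_0,\ldots,c_\ell$ of $n$ new variables each, let $p:=(x,c_0,\ldots,c_\ell)$, and define
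\[
D(p,z):=g(x,z)\land\bigwedge_{i=0}^{\ell}\big(|z_{S_i}|=|c_i|\big).
\]
Each equation is a conjunction of two cardinality constraints, and its negation is a disjunction of two. So $D$ is shallow over $g$, and $\neg D$ is shallow over $\neg g$.

Let $D'(p,y):=\exists(Z\setminus Y)\,D(p,z)$. For $1\le j\le r$ and $v\in\{0,1\}$, let $Y_{j,v}$ be the set of all $y_u$ with $u_j=v$. Define
\begin{align*}
\Near(p,y,u)&:=\bigwedge_{j=1}^r\Big((u_j\land\exists Y_{j,1}D')\lor(\neg u_j\land\exists Y_{j,0}D')\Big),\\
\Val(p,u,b)&:=\exists Y\Big(\Near(p,y,u)\land\big((b\land|y|<|c_\ell|)\lor(\neg b\land|y|>|c_\ell|)\big)\Big).
\end{align*}
The depth of $\Val$ is $O(1+\log\ell+\log r)=O(\log\log s)$.

For (E1), let $D(p,z)=1$ and put $\sigma:=z_Y$, so $|\sigma|=|c_\ell|$. Given $u$, let $y$ arise from $\sigma$ by flipping position $u$. The variable $y_u$ lies in $Y_{j,u_j}$ for every $j$, so $\Near(p,y,u)=1$. Furthermore, $|y|<|c_\ell|$ if $\sigma_u=1$, and $|y|>|c_\ell|$ if $\sigma_u=0$. Thus $\Val(p,u,\sigma_u)=1$.

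For (E2), let $\sigma\in\{0,1\}^Y$. Choose $z\in U_\alpha$ with $z_Y=\sigma$, and a row $x$ such that $z$ is the unique minimum-weight model of $g|_x$. Complete $x$ to a code $p$ with $|c_i|=|z_{S_i}|$ for all $i$. Every model of $D(p,\cdot)$ is a model of $g|_x$ with the same weight as $z$, and hence equals $z$. So $\sigma$ is the only model of $D'(p,\cdot)$. It follows that $\exists Y_{j,v}D'$ holds exactly if $y$ agrees with $\sigma$ outside $Y_{j,v}$. Since $\bigcap_jY_{j,u_j}=\{y_u\}$, the function $\Near(p,y,u)$ says that $y$ and $\sigma$ agree everywhere except possibly in position $u$. Such a $y$ can have fewer ones than $\sigma$ exactly if $\sigma_u=1$, and more ones exactly if $\sigma_u=0$. This is (E2).
\end{proof}

\subsection{The main results}

The pieces can now be put together.

\begin{theorem}\label{thm:main}
Assume (H), and let $L$ be a closed language that satisfies validity. Then there is a constant $C$ such that
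\[
w(f)\le2^{(\log s)^C}
\]
whenever $f$ and $\neg f$ have representations in $L$ of size at most $s$, where $s\ge4$. Given these two representations and any variable order, an OBDD of $f$ for that order can be computed in time $2^{(\log s)^{O(1)}}$.
\end{theorem}
\begin{proof}
Let $\kappa$ be as in Observation~\ref{obs:sat}. Let $m$ be the least power of two that is large enough for (H) and satisfies $m\ge\max\{4,\log(s+1)\}$ and $m^\gamma>(\log s)^\kappa$. Then $m\le(\log s)^{O(1)}$, so it suffices to show that $w(f)\le2^{m^{11}}$.

Suppose otherwise, and let $n\le s$ be the number of variables of $f$. As $w(f)\le2^n$, one has $m\le s$. Apply Proposition~\ref{prop:dichotomy}. In case (a), use Observation~\ref{obs:shattered}. In case (b), let $B$ be the set of variables assigned by $a$ and $a'$, and put $g:=f|_a\oplus f|_{a'}$. The subfunction $f|_a$ is obtained by conjoining $f$ with the model list $\{a\}$ and forgetting $B$, and likewise for $a'$ and for $\neg f$. So both
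\begin{align*}
g&=(f|_a\land\neg f|_{a'})\lor(\neg f|_a\land f|_{a'})\quad\text{and}\\
\neg g&=(f|_a\land f|_{a'})\lor(\neg f|_a\land\neg f|_{a'})
\end{align*}
have expressions of constant depth over $f$ and $\neg f$. Substitute them into the expressions from Proposition~\ref{prop:cover}.

In both cases, there is a shallow $m$-encoding over $f$ and $\neg f$ for which $\neg D$ is shallow as well. By Observation~\ref{obs:sat}, satisfiability in $m$ variables has a circuit of size at most $2^{(\log s)^\kappa}<2^{m^\gamma}$. This contradicts (H).

For the last statement, note that for any $a,a'$ the test $f|_a=f|_{a'}$ is a validity test for the above expression for $\neg g$. It takes polynomial time, so the level-by-level construction runs in the claimed time.
\end{proof}

With a stronger query, there is also a limit that does not involve the negation.

\begin{theorem}\label{thm:cover}
Assume (H), and let $L$ be a closed language that satisfies equivalence, sentential entailment or model counting. Then there is a constant $C$ such that, for $s\ge4$, every matrix of a function of size at most $s$ in $L$ has cover number at most $2^{(\log s)^C}$. In particular, if the graph $z=F(x)$ of a map $F:\{0,1\}^X\to\{0,1\}^Z$ has size at most $s$ in $L$, then $F$ takes at most $2^{(\log s)^C}$ values.
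\end{theorem}
\begin{proof}
Choose $m$ as in the previous proof. A cover number greater than $(s+1)^{m+1}$ implies $m\le s$, since there are at most $2^s$ columns. By Proposition~\ref{prop:cover} with $n=s$ and case (ii) of Observation~\ref{obs:sat}, it would contradict (H). For the graph of a map, the cover number is the number of values of the map.
\end{proof}

Theorem~\ref{thm:main} and Proposition~\ref{prop:slim} match, and they extend the conclusion of~\cite{Mengel22} to a large class of languages.

\begin{corollary}
Assume (H).
\begin{enumerate}
\item Let $(f_n)$ be a sequence of functions, where $f_n$ has $n$ variables. There is a closed language satisfying validity in which $f_n$ and $\neg f_n$ have quasi-polynomial size if and only if $w(f_n)$ is at most quasi-polynomial in $n$.
\item Let $L$ satisfy consistency, negation and forgetting, and let model lists and cardinality constraints be translatable into $L$ in polynomial time. Then $L$ can be translated into $\SLIM$ in quasi-polynomial time, or $L$ satisfies neither bounded disjunction nor bounded conjunction.
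\end{enumerate}
\end{corollary}
\begin{proof}
The first part follows from Theorem~\ref{thm:main} in one direction and from Proposition~\ref{prop:slim} in the other. For the second part, suppose that $L$ satisfies one of the two operations. By negation, it satisfies the other one and also validity. So Theorem~\ref{thm:main} applies to every function in $L$, and it provides both the OBDD and a bound on the width.
\end{proof}

\section{Conclusion}

Switch-lists can be extended to a language with efficient disjunction and conjunction without losing any query, negation or forgetting. Under (H), no language that contains this extension and keeps these properties is more than quasi-polynomially more succinct. The reason does not lie in any particular syntax: validity, conjunction, disjunction and forgetting already enforce the limit for every function that is represented together with its negation.

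This also restricts what can be hoped for in symbolic reachability analysis, which is built from conjunction, disjunction, forgetting and equivalence tests. Consider a data structure that handles model lists and cardinality constraints and guarantees polynomial time for each of these steps. By Theorem~\ref{thm:cover}, under (H) it needs size $2^{n^{\Omega(1)}}$ even for the transition relation that leaves an $n$-bit state unchanged.

Some hardness assumption is unavoidable. Existentially quantified circuits form a closed language in which equality and its negation are small, and this language satisfies validity if $\mathsf{P}=\mathsf{NP}$. Three questions are left open: whether the bound in Theorem~\ref{thm:main} can be made polynomial, whether the theorem holds without cardinality constraints, and exactly which functions can be represented when their negations need not be.

\end{document}
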